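# AllReduce with Stragglers That Leave Early

Claude

*Autonomous unpublished manuscript*

## Abstract

StragglAR (Devraj et al., 2025) accelerates AllReduce by letting GPUs *enter* the collective at different times. We determine how fast exact, synchronous training can run when GPUs may also *leave* at different times. For every profile of compute times and every number of chunks, we give an explicit formula for the optimal time per iteration, up to a lower-order term. The lower bound allows arbitrary coding and non-periodic schedules. The matching algorithm, CentAR, spends half of each GPU's slack before the slowest GPU arrives and half after it leaves. Given enough slack, nearly half of the GPUs can straggle together and the full 2× bandwidth speedup survives. With $k$ stragglers among $n$ GPUs, exposed latency falls from $\log n$ rounds to $\log k+O(1)$. We prove that neither gain is possible if the GPUs leave together, or if the next stragglers cannot be predicted.

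## 1 Introduction

Distributed training alternates local computation with an AllReduce, which gives each of $n$ GPUs the sum of all $n$ buffers. For buffers of $s$ bytes and a cost of $\beta$ per byte, the Ring algorithm takes about $2s\beta$. Devraj et al. (2025) showed that one sufficiently late GPU lets the others hide about half of this cost. Their algorithm, StragglAR, finishes $n+\log n-2$ rounds after the straggler arrives, at a bandwidth cost that tends to $s\beta$. They list simultaneous stragglers as a limitation.

For a single collective, little more can be gained. The last GPU's data needs $\log n$ rounds to reach everyone. If a fraction $f$ of the GPUs arrive last together, the collective continues for at least about $(1+f)s\beta$.

**Key insight.** These limits do not apply to training throughput. A GPU that computes quickly can receive the sum late and still reach the next AllReduce on time. Its slack can be spent at either end of a collective, and the problem is to divide it well.

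**Our result.** We solve this problem in the equal-chunk $\alpha$–$\beta$ model used for StragglAR, where $\alpha$ is the cost of starting a message. Suppose GPU $i$ computes for $\delta_i$ less time than the slowest GPU. At the two extremes of buffer size, the least possible exposed communication time per iteration is

$$
\max\Big\{s\beta,\ \frac1n\sum_i(2s\beta-\delta_i)_+\Big\}\pm\frac{2s\beta}{n}
\qquad\text{and}\qquad
\alpha\log\sum_i2^{-\delta_i/2\alpha}+O(\alpha).
$$

Theorem 2 covers the sizes in between, where the optimum can exceed both expressions. No gradient is dropped or stale: each GPU holds the exact sum before it resumes computing.

## 2 Background and Related Work

The classical bandwidth cost $2\frac{n-1}{n}s\beta$ assumes a common start (Patarasuk and Yuan, 2009). Recent work treats general networks (Yang, 2026), coding (Zhou and Sun, 2026) and degraded links (Chen et al., 2026). Proficz (2018), Devraj et al. (2025) and Ho and Zhao (2026) exploit unequal arrival times. In the last two schedules the straggler already obtains the sum before some other GPUs do, although the stated cost runs until all have finished. Ho and Zhao also observe that releasing GPUs early can stop delays from cascading. We know of no earlier characterization of the feasible arrival and departure times, or of the resulting optimal throughput.

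**Ideas we borrow.** BytePS (Jiang et al., 2020) approaches $s\beta$ by adding summation servers. Our fast GPUs play that role while also contributing buffers of their own. Eichenberger and Abraham (1995) give predictably slow processors favorable positions in barrier trees. Kraft sums govern trees with unequal input or output times (Golumbic, 1976; Hoover et al., 1984). Our proofs also use rounding by integral flows (Knuth, 1995) and the rectangle property of protocols (Kushilevitz and Nisan, 1997). We claim no novelty for the special case in which all GPUs start and finish together.

## 3 CentAR: A Departure-Aware AllReduce Algorithm

**$\alpha$–$\beta$ cost model.** There are $n\ge2$ ranks on a switched network. Each buffer has $m$ equal chunks, where $m$ is arbitrary; StragglAR takes $m=n-1$. A round costs $\alpha+s\beta/m$, and in it each rank may send one chunk-sized message and receive one. We measure time in rounds. The communication pattern does not depend on buffer contents. Logarithms are binary, $x_+=\max(x,0)$, and
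$$\ell=\log n,\qquad L=m+\ell .$$

Our algorithms send only partial sums. In our lower bounds, chunks and messages are elements of a nontrivial finite abelian group, and a message may be any function of what its sender knows.

**Windows.** Rank $i$ takes part in a collective only between its arrival $a_i$ and its departure $d_i$, when it must hold the sum. The *core* runs from the last arrival to the first departure. Place it at $[0,D]$ and write
$$a_i=-u_i,\qquad d_i=D+v_i .$$
The *leads* $u$ and *lags* $v$ are nonnegative integer vectors, each with minimum $0$. Let $D^*(u,v)$ be the least core length for which an AllReduce exists.

**Training.** Rank $i$ computes for $C_i$ rounds before each AllReduce, starting no earlier than its departure from the previous one. Let $C=\max_iC_i$, and call $w_i=C-C_i$ the *slack* of rank $i$. A run that completes $K$ iterations in time $T$ has *exposed time* $T/K-C$. Let $W^*(w)$ be the infimum over all $K$ and all runs.

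### 3.1 Algorithm Design

**One straggler.** Take $m=n-1$, and let every other rank have slack at least $2(n-2)$. These ranks perform a ReduceScatter, and each then exchanges its chunk with the straggler, as in StragglAR. The straggler now leaves, and the others perform an AllGather while it computes. This exposes $(n-1)\alpha+s\beta$ for every $n$.

For general slacks, CentAR gives all the windows the same center.

> **Algorithm 1: CentAR**
>
> 1. Set $u_i=v_i=\lfloor w_i/2\rfloor$.
> 2. Let each rank stream its input out at full rate from its arrival, and stream the sum in at full rate up to its departure.
> 3. Inputs and outputs compete for ports in the core, except for about $\ell$ rounds at each end. Spread both evenly over the contended interval.
> 4. Group ranks with equal windows into teams. Round the rates so that a few teams are free at all times.
> 5. On the free teams, merge each chunk by a binomial tree, finish its sum by recursive doubling, and copy the sum by a second tree.
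> 6. Repeat with period $C+D$.

Steps 2–5 work for arbitrary leads and lags. Appendix A.2 specifies them in full.

### 3.2 Communication Complexity

Let $\lambda(u)=\log\sum_i2^{-u_i}$. Define $F(u,v)=\max\{F_1,F_2\}$, where
$$
F_1=m+\max\{\lambda(u),\lambda(v)\},
$$
$$
F_2=2\ell+\frac1n\max_{|I|+|J|\ge n}\Big[\sum_{i\in I}(m-\ell-u_i)+\sum_{j\in J}(m-\ell-v_j)\Big],
$$
and $I,J$ range over sets of ranks. Our error term is
$$\varepsilon=\sqrt L\log L+mn^{-1/10}\log n .$$
It is $o(m+\log n)$ as $n\to\infty$, uniformly in $m$. Implied constants are absolute unless marked otherwise.

**Theorem 1.** *For all $n,m,u,v$,*
$$F(u,v)-O(\log L+m/n)\ \le\ D^*(u,v)\ \le\ F(u,v)+O(\varepsilon).$$
*The upper bound is attained by a schedule in which every round is a matching of pairwise exchanges.*

Intuitively, $F_1$ says that information can at most double its reach in a round. The term $F_2$ counts the messages that must be sent in the middle of the core. In the first $\ell$ rounds almost no rank can learn anything about the sum. In the last $\ell$ rounds almost no rank can still reach the first one to depart.

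**Theorem 2.** *Let $\Lambda=\log\sum_i2^{-w_i/2}$. Then $W^*(w)=\Phi(w)\pm O(\varepsilon)$, where*
$$
\Phi(w)=\begin{cases}
m+\Lambda,& m+\Lambda\le2\log n,\\[2pt]
\max\Big\{m+\Lambda,\ \dfrac1n\displaystyle\sum_i\max\{2m-w_i,\ 2\log n\}\Big\},&\text{otherwise.}
\end{cases}
$$
*CentAR attains this bound. The same holds if the slacks are permuted among the ranks from one iteration to the next, provided each permutation is known one iteration ahead.*

For very small and very large buffers, simpler schedules give explicit errors at every cluster size.

**Theorem 3.** *Let $n\ge2$.*

*(a) If $m=1$, then $\Lambda\le W^*<\Lambda+5/2$.*

*(b) Let $w_i=\lfloor\omega_im\rfloor$ and $\nu=\frac1n\sum_i(2-\omega_i)_+$. As $m\to\infty$, every limit point of $W^*/m$ lies between $\max\{1,\nu-2/n\}$ and $\max\{1,\nu+2/n\}$.*

Both early departure and prediction are needed.

**Theorem 4.** *Assume one of the following.*

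- *All ranks leave each AllReduce together.*
- *In each iteration the slacks are assigned by a uniformly random permutation, independent of the preceding departure times.*

*Then the expected exposed time is at least each of*
$$F(w,0)-O(\log L+m/n),\qquad \log n,\qquad m+\frac1n\sum_i(m-w_i)_+-\frac{2m}n .$$

By Theorem 1, a common departure achieves $F(w,0)+O(\varepsilon)$ when the current arrival times are known. So without a forecast of the next iteration, staggering departures gains nothing to leading order. All four theorems are proved in the appendices.

## 4 Scaling Characteristics

The table shows exposed time per iteration as $n\to\infty$. Its last two columns follow from Theorems 4 and 3.

| Setting | StragglAR | Lower bound, common departure | Optimum |
|---|---|---|---|
| Large buffers; a fraction $f>0$ straggle, the rest have slack $\ge2s\beta$ | $2s\beta$ | $(1+f)s\beta$ | $\max\{1,2f\}\,s\beta$ |
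| Large buffers; slacks evenly spread over $[0,2s\beta]$ | $2s\beta$ | $1.25\,s\beta$ | $s\beta$ |
| Small buffers; $k$ straggle, the rest have slack $\ge2\alpha\log n$ | $\Theta(n)\alpha$ | $\alpha\log n$ | $\alpha(\log k+O(1))$ |
| Small buffers; slacks $0,\alpha,2\alpha,\dots$ | $\Theta(n)\alpha$ | $\alpha\log n$ | below $4.3\alpha$ |

**Size of the gain.** For small buffers, the gain over a common departure is unbounded. For large buffers and large $n$, the largest gain is exactly $3/2$. To see this, put $p=\frac1n\sum_i(1-\omega_i)_+$. Then $\nu\ge2p$, so the ratio is at most $(1+p)/\max\{1,2p\}\le3/2$. The first row attains this at $f=1/2$.

**Running at the average GPU's speed.** Suppose the slacks are at most $2s\beta$ and their mean is at most $s\beta$. By Theorem 3(b), an iteration with large buffers takes the *mean* compute time plus $2s\beta\pm2s\beta/n$. To leading order, this is what Ring would achieve after perfect load balancing.

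**Intermediate buffers.** Let $m\approx2\log n$. Suppose three quarters of the ranks straggle and the rest have slack at least $2m$. The pipelined latency bound $m+\Lambda$ and the bandwidth bound $\nu m$ are both about $3\log n$. Theorem 2 shows that the optimum is about $3.5\log n$.

**Limitations.** We report no hardware measurements. The general construction is asymptotic, and the schedules of Appendix B are the ones suited to small clusters. The gains require predictable compute times. Devraj et al. (2025) observed persistent stragglers in data-parallel training, but Devraj, Bowen and Singh (2026) found that the slowest rank shifts in tensor-parallel workloads. Our model excludes in-switch reduction, unequal chunks, and communication by a rank while it computes.

## 5 Conclusion

StragglAR showed that unequal arrival times can be put to use. Unequal departure times can be used in the same way, and dividing each GPU's slack equally between the two is optimal up to lower-order terms. The resulting formula is the limit of temporal asymmetry in this model, even when coding is allowed.

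## References

- P. Chen et al. Don't let a few network failures slow the entire AllReduce. arXiv:2606.01680, 2026.
- A. Devraj, L. Bowen, R. Singh. The cost of synchronization in GPU scale-up domains. arXiv:2608.22503, 2026.
- A. Devraj, E. Ding, A. Vijaya Kumar, R. Kleinberg, R. Singh. Efficient AllReduce with stragglers. arXiv:2505.23523, 2025.
- A. Eichenberger, S. Abraham. Impact of load imbalance on the design of software barriers. ICPP, 1995.
- M. Golumbic. Combinatorial merging. IEEE Trans. Computers, 1976.
- K. Ho, H. Zhao. Leveraging collective communication to relieve straggler situation in hybrid parallel LLM training. arXiv:2612.27662, 2026.
- H. Hoover, M. Klawe, N. Pippenger. Bounding fan-out in logical networks. JACM, 1984.
- Y. Jiang et al. A unified architecture for accelerating distributed DNN training in heterogeneous GPU/CPU clusters. OSDI, 2020.
- D. Knuth. Two-way rounding. SIAM J. Discrete Math., 1995.
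- E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge, 1997.
- P. Patarasuk, X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. JPDC, 2009.
- J. Proficz. Improving all-reduce collective operations for imbalanced process arrival patterns. arXiv:1804.05349, 2018.
- R. Thakur, R. Rabenseifner, W. Gropp. Optimization of collective communication operations in MPICH. IJHPCA, 2005.
- R. Yang. A theory of collective communications. arXiv:2612.45381, 2026.
- Y. Zhou, H. Sun. On the computation rate of All-Reduce. arXiv:2602.22482, 2026.

# Appendix

## A Proof of Communication Complexity

Write
$$V=\frac1n\sum_i\big[(m-\ell-u_i)_++(m-\ell-v_i)_+\big].$$

**Lemma 1.** *The following hold.*

*(i) $F_2\le2\ell+V$.*

*(ii) $F_2\le F_1+(F_1-2\ell)_++2$.*

*(iii) $2\ell+V\le\max\{F,2\ell\}+2$.*

*Proof.* Part (i) is immediate. Let $\xi$ range over the $2n$ numbers $m-\ell-u_i$ and $m-\ell-v_i$, and put $\eta=F_1-2\ell$. By the definition of $F_1$, we have $\sum_\xi2^{\xi-\eta}\le2n$. Since $z\le2^z$, any $j$ of these numbers sum to at most $j\eta+2n$. Taking $n\le j\le2n$ gives (ii).

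If at least $n$ of the numbers are positive, then $2\ell+V=F_2$. Otherwise $V\le\eta_++2$. Either case gives (iii). ∎

### A.1 Lower bound for one collective

Fix a correct schedule with core $[0,D]$. Let $\sigma$ be a last rank to arrive and $\rho$ a first rank to depart. Take independent uniform inputs $X_i$ with sum $S$. Measure entropy in chunks, so $H(X_i)=H(S)=m$. Note that $S$ is independent of any $n-1$ inputs.

Order the messages by round, breaking ties arbitrarily. For a prefix $\Pi$ of this sequence, let $\Pi_i$ consist of the messages that rank $i$ sent or received. This is the transcript of a deterministic two-party protocol between $i$ and all the other ranks. By the rectangle property, $X_i$ and $X_{-i}$ are independent given $\Pi_i$. Also, $\Pi$ is a function of $(X_{-i},\Pi_i)$. Hence $X_i$ is independent of $(X_{-i},\Pi)$ given $\Pi_i$, and
$$
H_i:=H(X_i\mid\Pi_i)=H(X_i\mid\Pi)=H(X_i\mid\Pi,X_{-i}).\tag{1}
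$$

**Lemma 2.** *Each message increases the following potential by at most $1$:*
$$\Psi=\sum_i\big[I(S;\Pi_i)-H_i\big]-2I(S;\Pi).$$

*Proof.* Suppose $j$ sends $M$ to $i$. Put $x=H(M\mid\Pi)$ and $y=I(S;M\mid\Pi)$, so that $H(M\mid\Pi,S)=x-y$.

The message is a function of $(X_j,\Pi_j)$. By (1), $H_j$ falls by $x$ and every other $H_k$ is unchanged. Conditional independence also gives $H(M\mid\Pi_j)=x$. Since conditioning reduces entropy,
$$I(S;M\mid\Pi_j)\le x-(x-y)=y,\qquad I(S;M\mid\Pi_i)\le1-(x-y).$$
The total change in $\Psi$ is at most $x+y+(1-x+y)-2y=1$. ∎

Write $\Pi(t)$ for the messages completed by time $t$. A *chain* is a sequence of messages in strictly increasing rounds, each sent by the receiver of the one before.

- Let $U(t)$ contain $\sigma$ and the ranks that it reaches by a chain ending by time $t$.
- Let $U'(t)$ contain $\rho$ and the ranks that reach it by a chain starting at time $t$ or later.

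The port constraints give $|U(t)|\le2^t$ for $t\ge0$, and $|U'(t)|\le2^{D-t}$ for $t\le D$. We also have
$$
H_i(t)\ge\min\{m,\ m-u_i-t\},\qquad H_i(t)=0\ \text{ if } i\notin U'(t).\tag{2}
$$
The inequality holds because only messages sent by $i$ lower $H_i$. If $i\notin U'(t)$, then the output $S$ of $\rho$ is a function of $(\Pi(t),X_{-i})$. Therefore so is $X_i$, which gives the equality.

Similarly,
$$
I(S;X_i,\Pi_i(t))\ge\min\{m,\ m-(D+v_i-t)\},\qquad I(S;X_i,\Pi_i(t))=0\ \text{ if } i\notin U(t).\tag{3}
$$
The inequality holds because rank $i$ must learn the rest of $S$ from its remaining receptions. If $i\notin U(t)$, its view is a function of $X_{-\sigma}$, which gives the equality.

**Lemma 3.** *We have $D\ge m$ and $F_1\le D+1+\log(1+\ln n)$.*

*Proof.* If $\sigma\ne\rho$, apply (2) to $\sigma$ at $t=D$. If $\sigma=\rho$, this rank must receive $m$ messages in a window of length $D$. In both cases $D\ge m$.

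Let $u_{(k)}$ be the $k$th smallest lead, and put $t=m-1-u_{(k)}$. By (2), at least $k$ ranks lie in $U'(t)$. Thus $2^{-u_{(k)}}\le2^{D-m+1}/k$. Applying (3) at $t=D+v_{(k)}-m+1$ gives the same bound on $2^{-v_{(k)}}$. Now sum over $k$. ∎

**Lemma 4.** *For every integer $0\le\tau\le D/2$,*
$$n(D-2\tau)\ \ge\ \sum_i\big[(m-u_i-\tau)_++(m-v_i-\tau)_+\big]-3m2^\tau .$$
*For $\tau=0$, the subtracted term can be replaced by $2m$.*

*Proof.* By (2) and (3),
$$\Psi(\tau)\le m2^\tau-\sum_i(m-u_i-\tau)_+ .$$
For $\tau=0$ the term $m2^\tau$ can be dropped, because $\Pi(0)$ is a function of $X_{-\sigma}$.

Now consider time $D-\tau$. By (1), we have $I(S;\Pi_i)\ge I(S;X_i,\Pi_i)-H_i$. We also have $I(S;\Pi)\le m-H(S\mid\Pi,X_{-\rho})=m-H_\rho$. Hence
$$\Psi(D-\tau)\ \ge\ \sum_i(m-v_i-\tau)_+-2m-2\sum_{i\ne\rho}H_i\ \ge\ \sum_i(m-v_i-\tau)_+-2m2^\tau .$$
At most $n(D-2\tau)$ messages are sent between the two times, so Lemma 2 completes the proof. ∎

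**Proof of Theorem 1, lower bound.** Lemma 3 handles $F_1$. For $F_2$, take $\tau=\max\{0,\lfloor\ell-\log m\rfloor\}$. Then $0\le\ell-\tau\le\log m+1$ and $m2^\tau\le m+n$.

If $D\ge2\tau$, Lemmas 4 and 1(i) give
$$D\ge2\tau+V-3-3m/n\ge F_2-O(\log L+m/n).$$
Otherwise $D<2\ell$, and Lemmas 3 and 1(ii) give $F_2\le D+O(\log L)$. ∎

### A.2 Upper bound for one collective

For bounded $n$, collecting everything at one rank and sending back the sum takes $O(m)=O(\varepsilon)$ rounds. So let $n$ be large. Until the last paragraph of this subsection, assume also that $n\ge L^4$.

Put $h=\lceil\sqrt L\rceil$, so that $n\ge h^8/2$. Pad $m$ to a multiple of $h$. This changes $F$ by at most $2h$ and leaves $h\le m\le h^2$. A *block* consists of $h$ consecutive chunks, so there are at most $h$ blocks.

**Trimming the windows.** Cap the leads at $h^2$, and then at the $\lceil n/h\rceil$th largest lead. Do the same for the lags. This only shrinks windows.

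Each cap at most doubles $\sum_i2^{-u_i}$. The first adds at most $1$ to this sum. The second affects fewer than $n/h$ ranks, and leaves each with weight no greater than that of any unaffected rank. Thus $F_1$ grows by at most $2$, and $V$ grows by at most $2m/h\le2h$. At least $n/h$ ranks are now present at every time from the first arrival to the last departure.

From here on, $u$, $v$ and $F_1$ refer to the trimmed windows, while $F$ keeps its value from before trimming. Put
$$\ell'=\ell-\log h,\qquad x_i=(m-\ell'-u_i)_+,\qquad y_i=(m-\ell'-v_i)_+,$$
$$
D=\begin{cases}F_1,&F_1\le2\ell',\\ \max\{F_1,\ 2\ell'+\frac1n\sum_i(x_i+y_i)\},&\text{otherwise.}\end{cases}
$$
Then $D\le F+O(h)$. In the second case this follows from Lemma 1(iii), because $2\ell<F_1+2\log h$.

**A continuous timetable.** Give rank $i$ an *input stream* of total size $m$ that starts at time $-u_i$. It runs at rate $1$ until it ends, with one exception: if $D>2\ell'$, its rate during $[\ell',D-\ell']$ is $\min\{1,x_i/(D-2\ell')\}$. To define the *output stream*, make the same construction with $v_i$ and $y_i$, then reflect time by $t\mapsto D-t$.

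Input rates are nonincreasing after time $0$, and output rates are nondecreasing before time $D$. Input $i$ ends by time
$$E_i=\max\{m-u_i,\ D-\ell'\}\le D .$$

**Lemma 5.** *At any time, the total rate of all streams is at most $1+1/h$ times the number of ranks present.*

*Proof.* Only outputs run after $D$, and only inputs run before $0$. In $[0,D]$ all ranks are present.

During $[\ell',D-\ell']$ the total rate is at most $n$, by the choice of $D$. After $D-\ell'$, input $i$ can run only if $m-u_i>D-\ell'$. Since $\sum_i2^{-u_i}\le2^{D-m}$, there are at most $2^{\ell'}=n/h$ such ranks. Times before $\ell'$ are symmetric. ∎

Fix a block, covering the positions from $c-h$ to $c$. Let $e_i$ be the first time at which input $i$ has moved an amount $c$. Let $f_j$ be the last time at which output $j$ has moved at most $c-h$.

**Lemma 6.** *For every $j$ we have $\sum_i2^{e_i-f_j}\le2^{3h}$. For every $i$ we have $\sum_j2^{e_i-f_j}\le2^{3h}$.*

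*Proof.* By reflection, it suffices to prove the first bound.

Suppose $D\le\max\{2\ell',m+\ell'\}$. Then every input ends by time $m$, and every output starts at time $D-m$ or later. Rates are at most $1$, so $e_i\le E_i-m+c$ and $f_j\ge D-m+c-h$. Therefore
$$\sum_i2^{e_i-f_j}\le2^h\sum_i2^{E_i-D}\le2^h(1+h).$$

Now suppose $D>\max\{2\ell',m+\ell'\}$, and put $\gamma=(D-\ell')/m$. Every input ends by $D-\ell'$, and its progress is concave after time $0$. Thus $e_i\le\gamma c$. By reflection, $f_j\ge\ell'+\gamma(c-h)$.

We claim that $\gamma\le2$. If $D=F_1$, then $D-\ell'\le m+\log h\le2m$. Otherwise $m>\ell'$ and $D\le2\ell'+2(m-\ell')=2m$. The sum is therefore at most $n2^{2h-\ell'}=h2^{2h}$. ∎

Delay all output streams and all departures by $6h$. Lemma 5 remains true, since output rates are nondecreasing before $D$ and no input runs after $D$. The sums in Lemma 6 are now at most $2^{-3h}$.

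**Teams and epochs.** Split the ranks with each value of $(u_i,v_i)$ into *full teams* of size $h$ and at most one smaller *short team*. There are at most $(h^2+1)^2\le2h^4$ short teams. Members of a team have identical streams. Put $g=h-3$, and let *epoch* $t$ represent the time interval $[tg,(t+1)g)$.

Form a matrix with one row for each stream of each team and one column for each epoch. An entry is the amount that one member's stream moves in that epoch, divided by $h$. Entries lie in $[0,1)$.

View this matrix as a flow. Each row is a path whose arcs carry its prefix sums. The entries branch off these paths into column nodes, and each column node sends its total to a sink. By integrality of flows, we can round all entries, row prefix sums and column sums consistently, each to its floor or ceiling. The $b$th $1$ in a rounded row schedules a *transfer* of block $b$.

For a fixed block, let $\hat e_i$ and $\hat f_j$ be the input epoch of team $i$ and the output epoch of team $j$. The prefix-sum property gives $g\hat e_i\le e_i$ and $g(\hat f_j+1)\ge f_j$. With $B=2^g$ and sums taken over teams, we obtain
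$$
\sum_iB^{\hat e_i-\hat f_j}\le B^{-2}\ \text{ for all } j,\qquad
\sum_jB^{\hat e_i-\hat f_j}\le B^{-2}\ \text{ for all } i.\tag{4}
$$

A *stripe* is a partial sum of one block stored on a full team, with the $k$th chunk on the $k$th member. Two full teams can exchange stripes in one round.

Each transfer has a full team as its *host*. In an input transfer, every member of the team sends its $k$th chunk to the host's $k$th member, for each $k$. The host adds these up to form a stripe. An output transfer is the reverse: the host holds the fully reduced stripe, and every member of the team receives all of it.

**Lemma 7.** *The transfers of an epoch fit in $h$ matchings. Each host serves at most one input and one output, and at least $n/h^3$ present full teams remain free.*

*Proof.* Call a rank present if its window meets the epoch, and let $p\ge n/h$ be the number of such ranks. By Lemma 5 and the rounding of column sums, the number of transfers is at most
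$$(1+1/h)\,pg/h^2+4h^4+1\ \le\ p/h-2p/h^2+4h^4+1 .$$
At least $p/h-2h^4$ full teams are present. They outnumber the transfers by at least $2n/h^3-6h^4-1\ge n/h^3$.

A full team with exactly one transfer hosts itself, using an edge coloring of $K_h$ with at most $h$ colors. Every other team with a transfer gets a separate host, chosen among the present full teams without transfers. The two teams use the $h$ matchings of $K_{h,h}$, with input and output traveling in opposite directions. This assignment occupies no more full teams than there are transfers. ∎

**Lemma 8.** *With $O(\log h)$ extra rounds between consecutive epochs, the free teams can supply every output host with its fully reduced stripe on time.*

*Proof.* Fix a block. Let $t_1$ be its last input epoch and $t_2$ its first output epoch. By (4), $t_2-t_1\ge2$. Put $r=\lceil5\log h\rceil$ and $R=2^r$.

*Merging.* In each epoch $t\le t_1$, the stripes carried over from earlier epochs sit on distinct free teams. Merge them in groups of at most $B$ by binomial trees, which takes $g$ rounds. The epoch also creates some number $k_t$ of new stripes on distinct hosts. Merge these in groups of at most $R$, in $r$ extra rounds.

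The number of stripes carried out of epoch $t$ is $q_t=\lceil q_{t-1}/B\rceil+\lceil k_t/R\rceil$. By induction,
$$q_t\le4+\frac1R\sum_{t'\le t}k_{t'}B^{t'-t}.$$
So $q_t\le4+n/R$ for all $t$. By (4),
$$q_{t_1}\le4+B^{t_2-t_1-2}\le B^{t_2-t_1-1}.$$

*Copying.* Apply the same procedure to the outputs with time reversed, so that merges become copies. It serves every output host, provided that $q'$ free teams hold the fully reduced stripe at the start of epoch $t_2$. By the second half of (4), $q'$ obeys the same bounds as $q_{t_1}$.

*Completing the sum.* Let $Q$ be the least power of two with $Q\ge\max\{q_{t_1},q'\}$. Pad the $q_{t_1}$ stripes with zero stripes, and run recursive doubling on $Q$ free teams. This takes $\log Q\le g(t_2-t_1-1)$ rounds, which fit in the epochs strictly between $t_1$ and $t_2$. Each resulting stripe contains every input exactly once.

*Resources.* A block uses at most $8+2n/R$ free teams in any epoch. All blocks together use at most $h(8+2n/h^5)\le n/h^3$, so Lemma 7 supplies enough teams.

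Between two epochs, first perform the $r$ merging rounds. Then move the stripes to the teams that need them next, and perform the $r$ copying rounds. In the move, each team sends at most one stripe and receives at most one. The moves therefore form paths and cycles, and three matchings suffice. ∎

**Proof of Theorem 1, upper bound.** An epoch and its extra rounds take $h+2r+3=g+O(\log h)$ rounds. All epoch indices are $O(h)$ in absolute value. So each rank is used only within $O(h\log h)$ rounds of its window. Widening every window equally leaves the leads and lags unchanged and lengthens the core. Hence $D^*\le F+O(\sqrt L\log L)$.

It remains to treat $n<L^4$, which for large $n$ implies $m>n^{1/5}$. Bundle $\kappa=\lceil mn^{-1/5}\rceil$ chunks into one. Apply the result just proved to $\lceil m/\kappa\rceil$ bundles, with leads $\lfloor u_i/\kappa\rfloor$ and lags $\lfloor v_i/\kappa\rfloor$. Simulate each of its rounds by $\kappa$ rounds. To compare the costs, put
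$$F_0=\max\Big\{m,\ \frac1n\sum_i\big[(m-u_i)_++(m-v_i)_+\big]\Big\}.$$
Lemma 1 gives $|F-F_0|\le2\ell+2$ for both instances. The value $F_0'$ of the bundled instance satisfies $\kappa F_0'\le F_0+4\kappa$. The total error is therefore $O(\kappa n^{1/10}\ell)=O(mn^{-1/10}\log n)$. ∎

### A.3 From one collective to a training run

Call a function $G(u,v)$ *regular* if it has the following properties:

- It is convex and nonincreasing.
- It is unchanged by swapping $u$ with $v$, or by permuting the entries of either vector.
- For $a,b\ge0$, it satisfies $G(u+a\mathbf 1,v+b\mathbf 1)\ge G(u,v)-a-b$.

The function $F$ is regular. So are
$$G_\alpha=\max\{\lambda(u),\lambda(v)\},\qquad
G_\beta=\max\Big\{m,\ \frac1n\sum_i\big[(m-u_i)_++(m-v_i)_+\big]-\frac{2m}n\Big\}.$$
Lemmas 3 and 4 give $D^*\ge G_\beta$.

We also have $D^*\ge G_\alpha$, by the usual Kraft argument. Give rank $i$ weight $2^{a_i}$. At any time $t\ge a_j$, rank $j$ and the ranks that have reached it by a chain weigh at most $2^t$ in total. This holds at $t=a_j$, and each reception unites two such sets. All ranks must reach $\rho$ by time $D$, so $\lambda(u)\le D$. Reversing time gives $\lambda(v)\le D$.

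**Lemma 9.** *Suppose $D^*\ge G$ for a regular $G$. Then every run has exposed time at least $G(w/2,w/2)$, even if the slacks are permuted between iterations. Under either assumption of Theorem 4, the expected exposed time is at least $G(w,0)$.*

*Proof.* Let the $k$th collective have leads $u^k$, lags $v^k$ and core length $D_k$. We may assume that all ranks leave the last collective at time $T$, so $v^K=0$. Treat the start of the run as a common departure, with $v^0=0$.

Let $C+z_k$ be the time from the first departure out of collective $k-1$ to the last arrival at collective $k$. If $w^k$ is the slack vector of iteration $k$, then
$$T=\sum_{k=1}^K(C+z_k+D_k),\qquad v^{k-1}+u^k\le w^k+z_k\mathbf 1 .$$

Apply to both $v^{k-1}$ and $u^k$ the permutation that takes $w^k$ back to $w$. This changes none of the values $G(u^k,v^k)$. Denote averages over $k$ by bars. Then $\bar u+\bar v\le w+\bar z\mathbf 1$, and $\bar z\ge0$ because some $w_i$ is $0$. By regularity,
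$$
\frac TK-C\ \ge\ \bar z+G(\bar u,\bar v)\ \ge\ \bar z+G\Big(\frac{\bar u+\bar v}2,\frac{\bar u+\bar v}2\Big)\ \ge\ G(w/2,w/2).
$$

For the second claim, we may assume that the expected time is finite, and we let the averages include expectations. Under either assumption $\bar v=c\mathbf 1$, since each lag vector is zero or has been permuted uniformly and independently. Here $0\le c\le\bar z$ and $\bar u\le w+(\bar z-c)\mathbf 1$. Regularity gives $\bar z+G(\bar u,\bar v)\ge G(w,0)$. ∎

**Proof of Theorem 2.** At $u=v=w/2$ we have $F_1=m+\Lambda$ and
$$2\ell+V=\frac1n\sum_i\max\{2m-w_i,\,2\ell\}.$$
Lemma 1 therefore gives $|F(w/2,w/2)-\Phi(w)|\le2$. The lower bound follows from Theorem 1 and Lemma 9.

For the upper bound, take $u=v=\lfloor w/2\rfloor$, which raises $F$ by at most $1$. Leave $C$ rounds between consecutive cores. Rank $i$ then has $C-2\lfloor w_i/2\rfloor\ge C_i$ rounds between its windows, so the run is valid. Its exposed time tends to the core length as $K\to\infty$, and Theorem 1 applies.

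If the slacks are permuted, use $u^k=\lfloor w^k/2\rfloor$ and $v^k=\lfloor w^{k+1}/2\rfloor$. The value of $F$ is the same. ∎

**Proof of Theorem 4.** Apply Lemma 9 to the lower bound of Theorem 1, to $G_\alpha$, and to $G_\beta$. ∎

## B CentAR for Every Value of $n$

We prove Theorem 3. Its lower bounds are Lemma 9 applied to $G_\alpha$ and $G_\beta$. For the upper bounds, we again take $u=v=\lfloor w/2\rfloor$ and bound the core length.

**Small buffers.** Each rank arrives holding one partial sum. In every round before time $0$, pair up as many holders as possible, and let one rank of each pair hand its sum to the other. The number of holders is halved and rounded up, and new arrivals are then added. By induction, the number at time $0$ is $q=\lceil\sum_i2^{-u_i}\rceil$.

These $q$ ranks perform an AllReduce by recursive doubling. If $q$ is not a power of two, one extra round folds in the surplus ranks and another returns the result to them (Thakur et al., 2005). After the core, reverse the initial handovers to distribute the sum. The core length is at most
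$$\lceil\log q\rceil+1=\lceil\lambda(u)\rceil+1<\Lambda+5/2 .$$

**Large buffers.** Here a rank may send to one peer while receiving from another, as in Ring. Order the ranks so that $u_1\ge\dots\ge u_n$. Put $p_1=0$, and $p_i=\min\{m,(u_i-n)_+\}$ for $i\ge2$.

For each $1\le c\le p_i$, rank $i$ passes its partial sum of chunk $c$ to rank $i-1$ in the round starting at time $-(c+i)$. Both ranks have arrived by then. Since $p_2\ge\dots\ge p_n$, all of this data accumulates at rank $1$ before time $0$.

Rank $i$ is left with $x_i=m-p_i$ chunks. It suffices to give it the totals of these chunks during the core, because the reversed pipeline delivers the rest afterwards. Put
$$P=\sum_ix_i,\qquad E=\max\{m,\ 2P/n\},\qquad\theta_j=\frac{E-x_j}{nE-P}.$$
The $\theta_j$ are nonnegative and sum to $1$. Since $P\le nE-P$, we have $x_j+\theta_jP\le E$.

The values $p_i$ cut the chunks into at most $n$ intervals. Divide each interval among $N=\lceil\sqrt m\rceil$ batches and $n$ servers, so that rank $j$ serves a fraction $\theta_j/N$ of the interval in each batch, to within one chunk.

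In step $b=1,\dots,N+1$, ranks send their remaining chunks of batch $b$ to the servers. In the same step, the servers return the totals of batch $b-1$ to the ranks that sent those chunks. Each rank sends and receives at most $E/N+O_n(1)$ messages per step. König's edge-coloring theorem for bipartite multigraphs fits the step into that many rounds.

The core therefore takes $E+O_n(\sqrt m)$ rounds. Finally,
$$P\le m+\sum_i(m-w_i/2)_++O_n(1),$$
so $\limsup_{m\to\infty}E/m\le\max\{1,\nu+2/n\}$. ∎
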